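# Local Cost and Capacity: Hard Random QBFs for Resolution over Parities and Layered Bounded-Depth Frege

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Size-Cost-Capacity Theorem of Beyersdorff, Blinkhorn and Hinde gives genuine proof-size lower bounds for quantified Boolean formulas (QBFs), provided that proof lines have small capacity. We prove a *local* version that contains it as a special case. Together with a companion bound for lines of bounded depth, it applies to systems of exponential capacity.

The main application is to random QBFs of logarithmic clause width, with $\ell$ universal variables, size polynomial in $\ell$, and an innermost block of logarithmic size. With high probability they need $2^{\Omega(\ell)}$ lines in resolution over parities with universal reduction. For every fixed $d$, and a sufficiently large polynomial number of existential variables, they also need size $2^{\Omega(\ell)}$ in depth-$d$ Frege with *layered* reduction. Layering is automatic under the original innermost-variable rule, and under the blockwise rule for a suitable prefix with constantly many alternations. Both bounds hold for semantic refutations, where they are tight up to the constant in the exponent.

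Finally, we show that certain random QBFs of constant width, with $O(n)$ variables and clauses, need size $2^{\Omega(n)}$ in the QBF versions of resolution, Cutting Planes and Polynomial Calculus.

## 1. Introduction

### 1.1 Proof complexity of quantified formulas

Proof complexity asks how long a refutation of a false formula must be. For QBFs, many calculi arise by adding a universal reduction rule to a propositional system $\mathsf P$. The result is called $\mathsf P{+}\forall\mathsf{red}$ [4].

**Genuine hardness.** Such a calculus inherits every lower bound for $\mathsf P$, but inherited bounds say nothing about quantifiers. A bound is *genuine* if it survives when propositional consequences can be inferred in one step [2, 7]. All our bounds are of this kind.

**Random formulas.** Beyersdorff, Blinkhorn and Hinde [2] proved that every refutation $\pi$ of a QBF $\Phi$ satisfies
$$|\pi|\ge \operatorname{cost}(\Phi)/\operatorname{capacity}(\pi).$$
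Cost counts the responses that the universal player needs, and capacity counts those that one line can supply. They deduced the first genuine lower bounds for random QBFs, in QU-Resolution ($\mathsf{QU\text{-}Res}$) and in the QBF versions of Cutting Planes ($\mathsf{CP}$) and Polynomial Calculus with Resolution ($\mathsf{PCR}$).

They also identified the limit of the method. The line $\bigvee_{i\le\ell}(x_i\ne u_i)$ has capacity $2^\ell$, which is at least the cost of any QBF with $\ell$ universal variables. This line is available in bounded-depth Frege, and also in resolution over parities, $\mathsf{Res}(\oplus)$. Moreover, their random formulas have short $\mathsf{Frege}{+}\forall\mathsf{red}$ refutations.

### 1.2 Our contributions

#### 1.2.1 A local technique

Whether a response $\beta$ wins may depend on only a few existential variables, its *scope*. A line that supplies many responses is useful only if it matches each response to the values in that response's scope. We measure this ability by *local capacity*, and define *local cost* in the same way. The number of lines is at least their quotient (Theorem 3.6). Taking every scope as large as possible gives the theorem of [2].

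#### 1.2.2 Systems of exponential capacity

Smaller scopes help when they have small *overlap*, meaning that few scopes contain any given $r$ variables. In that case all lines of $\mathsf{Res}(\oplus)$ have small local capacity (Proposition 4.2).

For bounded-depth Frege we bound the same measure for the whole extracted strategy (Theorem 4.5). This requires *layered* refutations, in which the universal variables are divided into small ordered layers and reductions respect that order.

#### 1.2.3 Applications of the technique

Both applications use the Chen–Interian model [8], in which each clause takes a prescribed number of random literals from each of three sets of variables.

**A. Logarithmic width.** We consider random QBFs $\exists X\forall U\exists T\cdot\phi$ with $|U|=\ell$, $|X|=n=\ell^C$ and $|T|=\log\ell-8$. There are polynomially many clauses, of logarithmic width, and each mentions all of $T$. For the parameters of Definition 5.1, the following hold with high probability (Theorem 5.4 and Corollary 5.5).

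- The formula is false, and every $\mathsf{Res}(\oplus){+}\forall\mathsf{red}$ refutation has $2^{\Omega(\ell)}$ lines.
- Under the innermost-variable rule of [4], depth-$d$ Frege refutations have size $2^{\ell^{\Omega(1/d)}}$ for every constant $d$. For $C$ at least a suitable multiple of $d$, the bound is $2^{\Omega(\ell)}$.
- For such $C$, the bound $2^{\Omega(\ell)}$ also holds under the blockwise rule of [2], once $X$ and $U$ are interleaved in a suitable constant number of blocks. The interleaved formula is still false.

We do not prove the Frege bound for a single universal block whose variables may be reduced in arbitrary order.

**B. Constant width.** The random formulas of [2] have $\Theta(n^2)$ variables, and the lower bound is $2^{\Omega(n^\epsilon)}$ with $\epsilon<1$. For the same three calculi, we give random formulas of constant width with $O(n)$ variables and clauses that need size $2^{\Omega(n)}$ (Theorem 6.2). This is optimal up to the constant in the exponent.

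### 1.3 Relation to previous work

Work since [2] has produced techniques for expansion calculi [1], a characterisation of genuine hardness in QBF resolution [3], and lower bounds for semi-algebraic systems [5]. The random formulas of [2] are also known to be hard for QCDCL [6].

Exponential bounds for bounded-depth QBF Frege, even with prime-modulus gates, are due to Beyersdorff, Bonacina, Chew and Pich [4]. Their formulas are built so that a universal variable must compute a chosen hard function. A random formula offers no such function, and composing the extracted circuits over many universal variables destroys the depth bound. We know of no earlier genuine lower bound for random QBFs in bounded-depth Frege or $\mathsf{Res}(\oplus)$. Logarithmic width is familiar from lower bounds for random CNFs [11, 12, 15], but those bounds disappear for semantic refutations.

Several of our ingredients have earlier sources. The search for a gate of intermediate complexity in Theorem 4.5 adapts Rossman's lower bound for $k$-clique [19], with polynomial degree in place of his sensitivity measure. See [9] for recent constant-depth bounds for large cliques, and [13] for random optimisation problems. Our basic measure is a response-dependent variant of maximal leakage [16]. Small overlap is a design condition in the style of Nisan and Wigderson [18].

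### 1.4 Organisation of the paper

Section 2 fixes notation. Section 3 proves the local theorem, and Section 4 treats the two stronger systems. Sections 5 and 6 contain the applications, and Section 7 lists open problems.

## 2. Preliminaries

### 2.1 Quantified Boolean formulas

We write $\langle V\rangle$ for the set of assignments to the variables $V$, and use square brackets for restriction. Logarithms are binary. Random assignments are uniform unless stated otherwise.

A QBF has the form
$$\exists E_1\forall U_1\cdots\exists E_k\forall U_k\exists E_{k+1}\cdot\phi,$$
where $\phi$ is a CNF and the $E_i$ may be empty. Let $Y_i$ be the set of variables left of $U_i$. Two players assign the blocks in order, and the universal player wins if $\phi$ is falsified. The QBF is false exactly when she has a winning strategy.

We regard a strategy $S$ as a sequence of partial maps $S_i$ from $\langle Y_i\rangle$ to $\langle U_i\rangle$. Each is defined on the histories that can arise when $S$ is followed.

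### 2.2 Refutations

Each line of a proof represents a Boolean function of its variables. The following definition covers the semantic refutations of [2], and hence all $\mathsf P{+}\forall\mathsf{red}$ refutations.

**Definition 2.1.** A *semantic refutation* is a sequence of lines ending in $\bot$, in which each line is either

1. entailed by $\phi$ together with the earlier lines, or
2. equivalent to $L[\delta]$, where $L$ is an earlier line over $Y_i\cup U_i$ and $\delta$ is a partial assignment to $U_i$, for some $i$.

The size $|\pi|$ is the total size of the lines.

A line of $\mathsf{Res}(\oplus)$ is a disjunction of linear equations over $\mathbb F_2$ [17]. A *line of depth $d$* is a circuit over $\neg$ and unbounded fan-in $\wedge,\vee$, with at most $d$ gates $\wedge,\vee$ on any path. Its size counts inputs, gates and wires. A refutation has depth $d$ if all its lines do.

**Definition 2.2.** A *$q$-layered refutation* of $\exists X\forall U\exists T\cdot\phi$ is a semantic refutation with respect to some prefix $\exists X\forall U_1\cdots\forall U_k\exists T$. Here the $U_i$ are nonempty sets of size at most $q$ that partition $U$, and they are treated as separate blocks.

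Layered refutations arise in two standard ways.

- The rule of [4] derives $L[u/B]$ from $L$, where $B$ is a formula and $u$ is the innermost variable of $L$ in the linear order of the prefix. The conclusion is entailed by $L[u/0]$ and $L[u/1]$. Inserting these lines gives a $1$-layered refutation of at most three times the size.
- Let $X_1,\dots,X_k$ partition $X$. Every semantic refutation of the *interleaving* $\exists X_1\forall U_1\cdots\exists X_k\forall U_k\exists T\cdot\phi$ is $q$-layered, for $q=\max_i|U_i|$.

### 2.3 Analytic tools

If $Z$ is stochastically dominated by a binomial variable of mean $\nu$, then for each integer $y\ge1$,
$$\Pr[Z\ge y]\le(e\nu/y)^y. \tag{1}$$
A binomial variable of mean $\nu$ is at most $\nu/2$ with probability at most $e^{-\nu/8}$.

We also use McDiarmid's inequality. Suppose that changing the $i$th of several independent arguments changes a function by at most $a_i$. Then a deviation of $y$ from its mean, in a given direction, has probability at most $\exp(-2y^2/\sum_i a_i^2)$.

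The *degree* of a real function on $\langle X\rangle$ is that of its multilinear polynomial. A nonzero function of degree at most $r$ is nonzero on at least a $2^{-r}$ fraction of $\langle X\rangle$. For $A\subseteq X$, let $\chi_A(\alpha)=(-1)^{\sum_{x\in A}\alpha(x)}$ and $\hat g(A)=\mathbb E[g\chi_A]$.

**Theorem 2.3 (Tal [20]).** There is an absolute constant $c_1$ with the following property. If $g:\langle X\rangle\to\{0,1\}$ has a circuit of depth $D\ge2$ and size $m\ge2$, then for all $y\ge0$,
$$\sum_{|A|\ge y}\hat g(A)^2\le 2\cdot2^{-y/(c_1\log m)^{D-1}}.$$

## 3. The Local Size-Cost-Capacity Theorem

### 3.1 Local cost

Both measures of [2] are defined from the cardinality of a range. We replace that cardinality by a finer quantity.

**Definition 3.1 (local range).** A *scope function* $N$ assigns a set $N(\beta)\subseteq Y_i$ to each $\beta\in\langle U_i\rangle$, for every $i$. The *local range* of a partial map $R$ from $\langle Y_i\rangle$ to $\langle U_i\rangle$ is
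$$\|R\|_N=\sum_{\beta\in\langle U_i\rangle}\ \max_{\gamma\in\langle N(\beta)\rangle}\ \Pr_{\alpha\in\langle Y_i\rangle}\bigl[R(\alpha)=\beta\mid\gamma\subseteq\alpha\bigr].$$

We always have $\|R\|_N\le|\operatorname{rng}(R)|$. Equality holds for the *full* scopes $N(\beta)=Y_i$.

**Definition 3.2 (local cost).** For a false QBF $\Phi$, let $\operatorname{cost}_N(\Phi)$ be the minimum of $\max_i\|S_i\|_N$ over all winning strategies $S$.

For $\Phi=\exists X\forall U\exists T\cdot\phi$ there is a natural choice of scopes. For $\beta\in\langle U\rangle$, let $\Gamma(\beta)$ consist of the clauses not satisfied by $\beta$. The *canonical scope* of $\beta$ is the set of $X$-variables occurring in $\Gamma(\beta)$. We also write
$$w(\beta)=\Pr_{\alpha\in\langle X\rangle}\bigl[\phi[\alpha\cup\beta]\text{ is unsatisfiable}\bigr].$$

**Proposition 3.3.** If $\Phi=\exists X\forall U\exists T\cdot\phi$ is false and $N$ is canonical, then $\operatorname{cost}_N(\Phi)\ge1/\max_\beta w(\beta)$.

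*Proof.* Let $S$ be winning. Whether $\beta$ wins against $\alpha$ depends only on the projection $\gamma$ of $\alpha$ to $N(\beta)$. The event $S(\alpha)=\beta$ can therefore occur for at most a $w(\beta)$ fraction of these projections. Hence
$$\Pr[S(\alpha)=\beta]\le w(\beta)\max_\gamma\Pr[S(\alpha)=\beta\mid\gamma\subseteq\alpha].$$
Summing over $\beta$ gives $1\le\|S\|_N\max_\beta w(\beta)$. ∎

### 3.2 Local capacity

As in [2], a line $L$ is *reducible* if its rightmost block is some $U_i$. A *response map* for $L$ is a map $R:\langle Y_i\rangle\to\langle U_i\rangle$ such that $R(\alpha)$ falsifies $L[\alpha]$ whenever $L[\alpha]$ is not a tautology.

**Definition 3.4 (local capacity).** For a reducible line $L$, let $\operatorname{cap}_N(L)$ be the least local range of a response map for $L$. Let $\operatorname{cap}_N(\pi)$ be the maximum of $1$ and these values over the reducible lines of $\pi$.

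For full scopes, Definitions 3.2 and 3.4 give exactly the cost and capacity of [2].

### 3.3 Strategy extraction and the local theorem

We use round-based strategy extraction [2, 14], and include a short proof.

**Lemma 3.5.** Let $\pi$ be a semantic refutation. In round $i$, with history $\sigma\in\langle Y_i\rangle$, let $F_i$ be the first line over $Y_i\cup U_i$ for which $F_i[\sigma]$ is not a tautology. Any strategy that falsifies $F_i[\sigma]$ in every round is winning.

*Proof.* The line $F_i$ exists because $\bot$ qualifies. Suppose that a play ends in an assignment $\omega$ satisfying $\phi$, and let $L'$ be the first line falsified by $\omega$.

The line $L'$ is not entailed by $\phi$ and the earlier lines. So $L'\equiv L[\delta]$ for an earlier line $L$ over some $Y_i\cup U_i$, with $\delta$ a partial assignment to $U_i$. As $\omega$ falsifies $L[\delta]$, the line $L$ is not a tautology under the history of round $i$. Thus $F_i$ occurs no later than $L$. But $\omega$ falsifies $F_i$, contradicting the choice of $L'$. ∎

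**Theorem 3.6 (Local Size-Cost-Capacity).** Let $\pi$ be a semantic refutation of $\Phi$, and let $N$ be any scope function. Then
$$\operatorname{cost}_N(\Phi)\le1+\sum_{L\in\pi\text{ reducible}}\operatorname{cap}_N(L).$$
In particular, $\pi$ has at least $\operatorname{cost}_N(\Phi)/\operatorname{cap}_N(\pi)$ lines.

*Proof.* Choose an optimal response map $R_L$ for each reducible line $L$. In round $i$, play $R_{F_i}(\sigma)$ if $F_i$ contains a variable of $U_i$. Otherwise $F_i[\sigma]$ is already false, and we play the all-zero assignment. By Lemma 3.5, this strategy $S$ wins.

If $S_i(\sigma)=\beta$, then either $\beta$ is all-zero, or $R_L(\sigma)=\beta$ for some line $L$ with rightmost block $U_i$. A union bound inside each conditional probability gives $\|S_i\|_N\le1+\sum_L\|R_L\|_N$. The last assertion follows because $\bot$ is not reducible. ∎

## 4. Capacity bounds

Throughout this section, $\Phi=\exists X\forall U\exists T\cdot\phi$ and $N$ is a scope function. We put $\ell=|U|$ and fix an integer $1\le r\le\ell$.

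**Definition 4.1 (overlap).** The *$r$-overlap* of $N$ is
$$\Delta_r=\max_{J\subseteq X,\ |J|\ge r}\bigl|\{\beta\in\langle U\rangle:J\subseteq N(\beta)\}\bigr|,$$
taken to be $0$ if there is no such $J$.

### 4.1 Resolution over parities

**Proposition 4.2.** Every reducible $\mathsf{Res}(\oplus)$ line $L$ satisfies $\operatorname{cap}_N(L)\le2^r+\binom\ell r\Delta_r$.

*Proof.* A tautology has a constant response map. Otherwise, the assignments falsifying $L$ form an affine subspace of $\mathbb F_2^X\times\mathbb F_2^U$. The projection of this subspace onto its image in $\mathbb F_2^X$ has an affine right inverse. Extending the $U$-component of that inverse to $\mathbb F_2^X$ gives a response map $R(\alpha)=A\alpha+v$.

Let $P\subseteq X$ index a basis of the columns of $A$. Then $|P|\le\ell$, and $R$ takes $2^{|P|}$ values. The columns indexed by $P\setminus N(\beta)$ are independent, so for each $\gamma\in\langle N(\beta)\rangle$,
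$$\Pr[R(\alpha)=\beta\mid\gamma\subseteq\alpha]\le2^{|P\cap N(\beta)|-|P|}.$$
The responses with $|P\cap N(\beta)|<r$ therefore contribute at most $2^r$ to $\|R\|_N$ in total. There are at most $\binom\ell r\Delta_r$ others, and each contributes at most $1$. ∎

### 4.2 Bounded-depth Frege

A line of bounded depth may recognise all winning responses without helping to find one. We therefore analyse the whole extracted strategy. The first lemma breaks its computation into small steps. A *level set* of a function is the preimage of one value.

**Lemma 4.3.** Let $\pi$ be a $q$-layered refutation of $\Phi$ of depth $d$, and put $M=\ell\,2^q|\pi|$. There is a sequence $\mathcal H$ of at most $2M$ functions on $\langle X\rangle$, ending in a winning strategy $f:\langle X\rangle\to\langle U\rangle$, such that:

1. each member is a function of at most two objects, each an earlier member or a variable of $X$;
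2. each member takes at most $2^{\ell+1}$ values, and each of its level sets has a circuit of depth at most $d+3$ and size $M^{O(1)}$.

*Proof.* A *test* of round $i$ is a pair $(L,\beta)$, where $L$ is a line over $X\cup U_1\cup\dots\cup U_i$ and $\beta\in\langle U_i\rangle$. Order the tests by the position of $L$, breaking ties in a fixed way. A test *fires* if the history, extended by $\beta$, falsifies $L$.

Playing the assignment of the first firing test in each round wins, by Lemma 3.5. Let $f_i(\alpha)$ be the moves made against $\alpha$ in the first $i$ rounds. Thus $f_0$ is constant, and we put $f=f_k$.

Replace each gate $\wedge$ or $\vee$ by the conjunctions or disjunctions of the initial segments of its list of inputs. Call these, together with the inputs and negation gates, the *nodes* of the line. Their number is at most the size of the line. Each node has a circuit of depth at most $d$, and each non-input node is a function of at most two earlier nodes.

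Go through the rounds $i$, and through the tests $(L,\beta)$ of each round, in order. For each test, append to $\mathcal H$:

- for each node $g$ of $L$ in turn, the function $\alpha\mapsto\bigl(f_{i-1}(\alpha),\,g(\alpha\cup f_{i-1}(\alpha)\cup\beta)\bigr)$;
- then the function $\alpha\mapsto(f_{i-1}(\alpha),z)$, where $z$ is the assignment of the first firing test up to and including $(L,\beta)$, or $*$ if there is none.

The last function appended in round $i$ is $f_i$. There are at most $2k\,2^q|\pi|\le2M$ members, and each takes at most $2^{\ell+1}$ values.

The member for an input node is determined by $f_{i-1}$ and at most one variable of $X$. The member for any other node is determined by the members for its predecessors. A member of the second kind is determined by the member for the output of $L$ and the previous member of the second kind in that round, if any. This proves (1).

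For (2), note that a value of a member from round $i$ specifies the moves $\beta_1,\dots,\beta_{i-1}$. Once these constants are substituted, every relevant test and node is a depth-$d$ circuit over $X$. The level set is then a conjunction of conditions of three types:

- a node has a given value;
- no test in a given list fires;
- the first firing test in a given list carries a given assignment.

Each condition is a disjunction of conjunctions of those circuits and their negations. There are at most $M$ tests, so the resulting circuit has size $M^{O(1)}$. ∎

Next we show that such functions have few nonzero higher derivatives at a typical point. For $J\subseteq X$ and a real function $g$, define
$$\partial_Jg(\alpha)=\sum_{\gamma\in\langle J\rangle}\chi_J(\gamma)\,g(\alpha|_{X\setminus J}\cup\gamma).$$
Call $J$ *active for $h$ at $\alpha$* if $\partial_J\mathbf 1_{h=v}(\alpha)\ne0$ for some value $v$.

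**Lemma 4.4.** There is an absolute constant $c_0\ge2$ such that, with $K=(\ell/r)(c_0\log M)^{d+3}$, every $h\in\mathcal H$ and every $j\ge r$ satisfy
$$\sum_{|J|=j}\Pr_\alpha[J\text{ is active for }h\text{ at }\alpha]\le K^j.$$

*Proof.* Put $p(A)=\sum_v\widehat{\mathbf 1_{h=v}}(A)^2$. By Parseval's identity, $p$ is a probability distribution on the subsets of $X$.

We have $\partial_J\chi_A=2^{|J|}\chi_{A\setminus J}$ if $J\subseteq A$, and $\partial_J\chi_A=0$ otherwise. Derivatives of indicators take integer values, so
$$\Pr[J\text{ is active}]\le\sum_v\mathbb E\bigl[(\partial_J\mathbf 1_{h=v})^2\bigr]=4^{j}\sum_{A\supseteq J}p(A).$$
The sum in the lemma is therefore at most $4^j\,\mathbb E_{A\sim p}\binom{|A|}j$.

By Theorem 2.3 and Lemma 4.3(2),
$$\Pr_{A\sim p}[|A|\ge y]\le2^{\ell+2-y/K_0},\qquad K_0=(c_2\log M)^{d+3},$$
for an absolute constant $c_2\ge1$. Thus $|A|$ is stochastically dominated by $K_0(\ell+2+G)$, where $\Pr[G\ge y]=2^{-y}$ for $y\ge0$.

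Now $\mathbb E[G^j]=j!/(\ln2)^j\le(2j)^j$. Minkowski's inequality and $j!\ge(j/e)^j$ give
$$\mathbb E\binom{|A|}j\le\left(\frac{eK_0(\ell+2+2j)}j\right)^j\le\left(\frac{5eK_0\ell}r\right)^j.$$
It suffices to take $c_0=20e\,c_2$. ∎

**Theorem 4.5.** Let $\pi$ be a $q$-layered refutation of $\Phi$ of depth $d$, and put $M=\ell\,2^q|\pi|$. Then
$$\operatorname{cost}_N(\Phi)\le2^r+4M\Delta_r\left(\frac\ell r\,(c_0\log M)^{d+3}\right)^{2r}.$$

*Proof.* Take $\mathcal H$ and $f$ from Lemma 4.3. We bound $\|f\|_N$.

Fix $\beta\in\langle U\rangle$. For $\rho\in\langle X\setminus N(\beta)\rangle$, let $\deg_\rho h$ be the largest degree of a restricted indicator $\mathbf 1_{h=v}[\rho]$. If $h$ is a function of $h'$ and $h''$, then each $\mathbf 1_{h=v}$ is a sum of products $\mathbf 1_{h'=v'}\mathbf 1_{h''=v''}$. Hence
$$\deg_\rho h\le\deg_\rho h'+\deg_\rho h''. \tag{2}$$

Call $\rho$ *critical for $\beta$* if $\deg_\rho f>r$. If $\rho$ is not critical and $f=\beta$ on one extension of $\rho$, then $f=\beta$ on at least a $2^{-r}$ fraction of its extensions. Averaging over $\rho$, we obtain for every $\gamma\in\langle N(\beta)\rangle$ that
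$$\Pr[f(\alpha)=\beta\mid\gamma\subseteq\alpha]\le2^r\Pr[f(\alpha)=\beta]+\Pr_\rho[\rho\text{ is critical for }\beta]. \tag{3}$$

Suppose that $\rho$ is critical, and let $h$ be the first member of $\mathcal H$ with $\deg_\rho h>r$. Variables have degree at most $1\le r$, so (2) and Lemma 4.3(1) give $\deg_\rho h\le2r$.

Choose an indicator $\mathbf 1_{h=v}[\rho]$ that attains this degree, and let $J\subseteq N(\beta)$ be the variable set of one of its monomials of top degree. Its derivative $\partial_J$ is a nonzero constant. So $J$ is active for $h$ at *every* extension of $\rho$. It follows that
$$\Pr_\rho[\rho\text{ is critical for }\beta]\le\sum_{h\in\mathcal H}\ \sum_{\substack{J\subseteq N(\beta)\\ r<|J|\le2r}}\Pr_\alpha[J\text{ is active for }h\text{ at }\alpha].$$

The individual probabilities on the right do not depend on $\beta$. When we sum over $\beta$, each $J$ occurs at most $\Delta_r$ times. By Lemma 4.4, the total is at most
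$$\Delta_r\cdot2M\sum_{j=r+1}^{2r}K^j\le4M\Delta_rK^{2r}.$$
Maximising (3) over $\gamma$ and summing over $\beta$ completes the proof. ∎

## 5. Randomly generated formulas with small overlap

A *random $(a,b,c)$-clause* takes $a$, $b$ and $c$ distinct variables uniformly from $X$, $U$ and $T$ respectively, and gives them independent uniform signs [8]. We call the three resulting subclauses its $X$-, $U$- and $T$-*parts*.

**Definition 5.1.** Fix integers $C\ge2$ and $\lambda\ge8$. For $\ell=2^{c+8}$, put
$$s=2^c=\ell/256,\qquad n=\ell^C,\qquad b=4\log n.$$
The formula $Q_{\log}(\ell,C,\lambda)$ is $\exists X\forall U\exists T\cdot\phi$, where $|X|=n$, $|U|=\ell$ and $|T|=c$. Its matrix $\phi$ consists of $\lambda s2^b$ independent random $(1,b,c)$-clauses.

Asymptotic statements in this section refer to $\ell\to\infty$, and scopes are canonical. We fix in advance a set $X_1\subseteq X$ of size $n/2$.

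Each $T$-part excludes exactly one assignment to $T$. The clauses thus fall into $s$ *groups* according to their $T$-parts. An assignment *hits* a group if it falsifies the $X$- and $U$-parts of some clause in it. For total assignments $\alpha$ to $X$ and $\beta$ to $U$, the formula $\phi[\alpha\cup\beta]$ is unsatisfiable exactly when $\alpha\cup\beta$ hits every group.

If $\beta$ and $\beta'$ agree on a fraction $\theta$ of $U$, then a random $U$-part $D$ satisfies
$$\Pr[\beta\text{ and }\beta'\text{ both falsify }D]\le2^{-b}\theta^b. \tag{4}$$

We first show that the universal player can win by looking only at $X_1$.

**Lemma 5.2.** With probability $1-o(1)$, for every $\alpha\in\langle X_1\rangle$ there is a $\beta\in\langle U\rangle$ such that $\alpha\cup\beta$ hits every group.

*Proof.* With probability $1-o(1)$, every group has at least $m_0=2^{b+2}$ clauses. Condition on such a choice of $T$-parts, and keep the first $m_0$ clauses of each group.

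Fix $\alpha$. Let $A_j$ be the set of $\beta$ for which $\alpha\cup\beta$ hits the first $j$ groups using kept clauses, so that $A_0=\langle U\rangle$. We reveal the groups in order and make the following claim.

*If $|A_{j-1}|\ge4^{-s}2^\ell$, then $|A_j|\ge|A_{j-1}|/4$, except with probability at most $\exp(-n^{4/3}/32)$.*

A union bound over the $s$ groups and the $2^{n/2}$ choices of $\alpha$ then proves the lemma.

To prove the claim, put $A=A_{j-1}$, and let $z(D)$ be the fraction of $A$ that falsifies a $U$-part $D$. Then $\mathbb E[z(D)]=2^{-b}$. By Hoeffding's inequality, two independent uniform elements of $A$ agree on at least $0.6\ell$ variables with probability at most $4^se^{-\ell/50}\le e^{-\ell/100}$. So (4) gives
$$\mathbb E[z(D)^2]\le2^{-b}\bigl(0.6^b+e^{-\ell/100}\bigr).$$

Call $D$ *light* if $z(D)\le2^{-2b/3}$. The other parts contribute at most $2^{2b/3}\,\mathbb E[z(D)^2]$ to $\mathbb E[z(D)]$. This is $o(2^{-b})$, because $0.6\cdot2^{2/3}<1$ and $b=\Theta(\log\ell)$.

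Say that a clause *covers* $\beta$ if its $U$-part is light and $\alpha\cup\beta$ falsifies its $X$- and $U$-parts. Let $p_\beta$ be the probability of this event. The assignment $\alpha$ falsifies the $X$-literal with probability $1/4$. Hence $p_\beta\le1/m_0$, and the average of $p_\beta$ over $A$ is $(1-o(1))/m_0$.

Let $Z$ be the fraction of $A$ covered by the kept clauses of group $j$. By concavity,
$$1-(1-p_\beta)^{m_0}\ge(1-1/e)\,m_0p_\beta,$$
so $\mathbb E[Z]\ge1/2$ for large $\ell$. Changing one clause changes $Z$ by at most $2^{-2b/3}$. McDiarmid's inequality gives
$$\Pr[Z<1/4]\le\exp(-2^{b/3}/32)=\exp(-n^{4/3}/32).$$
Covered elements of $A$ belong to $A_j$, which proves the claim. ∎

We turn to local cost and overlap. Let $H$ denote the binary entropy function.

**Lemma 5.3.** There is a constant $\kappa=\kappa(\lambda)>0$ with the following property. Fix $0<\epsilon\le1/9$ and put $t=\lceil\ell/(\epsilon\log n)\rceil$. With probability $1-o(1)$, all scopes have size $O(\ell)$, and
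$$\max_\beta w(\beta)\le2^{-\kappa\ell},\qquad\Delta_{2t}\le2^{H(\epsilon)\ell}.$$

*Proof.* Put $B=64\lambda$. A *repeat* in a set of clauses is a clause whose $X$-variable occurs in an earlier clause of that set. We show that, with probability $1-o(1)$, all $\beta,\beta'\in\langle U\rangle$ satisfy:

- (i) $|\Gamma(\beta)|\le Bs$;
- (ii) $|\Gamma(\beta)\cap\Gamma(\beta')|<t$ if $\beta$ and $\beta'$ differ on at least $\epsilon\ell$ variables;
- (iii) $\Gamma(\beta)\cup\Gamma(\beta')$ has fewer than $t$ repeats.

The count in (i) is binomial with mean $\lambda s$. By (1), the failure probability for a fixed $\beta$ is at most $(e/64)^{Bs}\le2^{-2\ell}$.

By (4), the count in (ii) is binomial with mean at most $\lambda s(1-\epsilon)^b\le\lambda sn^{-4\epsilon}$. Since $s/t=O(\log n)$, inequality (1) bounds the failure probability for a fixed pair by $n^{-3\epsilon t}\le2^{-3\ell}$, for large $\ell$.

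For (iii), condition on $U$-parts that satisfy (i), and reveal the $X$-literals in order. For a fixed pair, the number of repeats is dominated by a binomial variable of mean $\nu=(2Bs)^2/n$. As $n\ge\ell^2$, we have $e\nu/t\le n^{-1/3}$ for large $\ell$. The failure probability is at most $n^{-t/3}\le2^{-3\ell}$.

Union bounds over the responses and pairs establish (i)–(iii). The bound on the size of scopes follows from (i).

*Overlap.* A variable in $N(\beta)\cap N(\beta')$ belongs either to a common clause or to a repeat in $\Gamma(\beta)\cup\Gamma(\beta')$. Responses at distance at least $\epsilon\ell$ therefore share fewer than $2t$ scope variables. So all responses whose scopes contain a given set of $2t$ variables lie in one Hamming ball of radius $\epsilon\ell$. This ball has at most $2^{H(\epsilon)\ell}$ elements.

*Winning probability.* Fix $\beta$. By (i), at least $s/2$ groups have at most $2B$ clauses in $\Gamma(\beta)$. Discard those containing a repeat in $\Gamma(\beta)$. By (iii) with $\beta'=\beta$, at least $s/2-t\ge s/4$ groups remain, and their clauses in $\Gamma(\beta)$ have pairwise distinct $X$-variables.

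For a random $\alpha\in\langle X\rangle$, the remaining groups are hit independently, each with probability at most $1-2^{-2B}$. Hence $w(\beta)\le(1-2^{-2B})^{\ell/1024}$, and we define $\kappa$ so that this equals $2^{-\kappa\ell}$. ∎

Thus $O(\ell/\log n)$ variables of a scope almost determine the response, while a fixed response wins with probability only $2^{-\Omega(\ell)}$. This gap absorbs the factor $K^{2r}$ in Theorem 4.5.

**Theorem 5.4.** For every integer $\lambda\ge8$ there is an $\eta>0$ such that, for every integer $C\ge2$, the formula $\Phi=Q_{\log}(\ell,C,\lambda)$ has the following properties with probability $1-o(1)$.

1. $\Phi$ is false and has a $1$-layered refutation of size $2^{O(\ell)}$ whose lines are clauses. Every interleaving with first block $X_1$ is also false, and has a semantic refutation of that size whose lines are clauses.
2. Every semantic refutation of $\Phi$ with $\mathsf{Res}(\oplus)$ lines has at least $2^{\eta\ell}$ lines.
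3. For all $d,q\ge1$, every $q$-layered refutation $\pi$ of $\Phi$ of depth $d$ satisfies
$$|\pi|\ge\frac{2^{\eta\min\{\ell,\;n^{\eta/d}\}}}{\ell\,2^q}.$$

*Proof.* Choose $0<\epsilon\le1/9$ with $H(\epsilon)\le\kappa/4$. Then choose $\eta>0$ with
$$c_0\eta\le1\qquad\text{and}\qquad\eta(1+30/\epsilon)\le\kappa/2.$$
Assume the conclusions of Lemmas 5.2 and 5.3, and let $\ell$ be large.

(1) Falsity follows from Lemma 5.2. For each $\beta$ and each $\gamma\in\langle N(\beta)\cap X_1\rangle$ such that $\gamma\cup\beta$ hits every group, $\phi$ entails the clause negating $\gamma\cup\beta$. There are $2^{O(\ell)}$ such clauses. Reduce their universal literals one at a time from the right. This is permitted in each of the prefixes concerned, since all their existential variables lie in $X_1$. By Lemma 5.2, the reduced clauses together entail $\bot$.

For the lower bounds, put $r=2t$. Then $\ell/\log n\le r\le3\ell/(\epsilon\log n)\le\ell$. Proposition 3.3 and Lemma 5.3 give
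$$\operatorname{cost}_N(\Phi)\ge2^{\kappa\ell},\qquad\Delta_r\le2^{\kappa\ell/4}.$$

(2) Since $r=o(\ell)$, Proposition 4.2 bounds the local capacity by $2^{\kappa\ell/2}$. Theorem 3.6 then gives at least $2^{\kappa\ell/2}\ge2^{\eta\ell}$ lines.

(3) Suppose that $M=\ell\,2^q|\pi|$ satisfies $\log M\le\eta\min\{\ell,n^{\eta/d}\}$. Then
$$K=\frac\ell r(c_0\log M)^{d+3}\le n^{\eta(d+3)/d}\log n\le n^{5\eta},$$
and so $K^{2r}\le2^{30\eta\ell/\epsilon}$. Theorem 4.5 yields
$$2^{\kappa\ell}\le2^r+4\cdot2^{(\eta+\kappa/4+30\eta/\epsilon)\ell}\le2^{o(\ell)}+4\cdot2^{3\kappa\ell/4}.$$
This fails for all large $\ell$, uniformly in $d$ and $q$. ∎

For $q=1$, part (3) is superpolynomial in the size of $\Phi$ at every depth $d=o(\log\ell/\log\log\ell)$, already for $C=2$. Larger values of $C$ give tight bounds.

**Corollary 5.5.** Fix $\lambda\ge8$, $d\ge1$ and $C\ge\max\{2,d/\eta\}$. With probability $1-o(1)$, depth-$d$ $\mathsf{Frege}{+}\forall\mathsf{red}$ requires size $2^{\Omega(\ell)}$ to refute each of the following false QBFs:

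- $Q_{\log}(\ell,C,\lambda)$, under the innermost-variable rule of [4];
- any interleaving of it with first block $X_1$ and $\lceil3/\eta\rceil$ universal blocks whose sizes differ by at most one, under the blockwise rule of [2].

In both cases, the minimum size is $2^{\Theta(\ell)}$ when semantic inferences are allowed.

*Proof.* We have $n^{\eta/d}\ge\ell$. By Section 2.2, the refutations concerned give $q$-layered refutations with $q\le\eta\ell/2$, at the expense of a constant factor in size. Apply parts (3) and (1) of Theorem 5.4. ∎

## 6. Optimal lower bounds for formulas of constant width

For the three calculi treated in [2], constant width and linearly many clauses suffice. We make no attempt to optimise the constants.

**Definition 6.1.** The formula $Q_{\mathrm{lin}}(n)$ is $\exists X\forall U\exists T\cdot\phi$, where $|X|=|T|=n$ and $|U|=2^{18}n$. Its matrix $\phi$ consists of $m=2^{82}n$ independent random $(75,64,4)$-clauses.

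**Theorem 6.2.** With probability $1-o(1)$, $Q_{\mathrm{lin}}(n)$ is false and has cost $2^{\Omega(n)}$. Its refutations in $\mathsf{QU\text{-}Res}$, $\mathsf{CP}{+}\forall\mathsf{red}$ and $\mathsf{PCR}{+}\forall\mathsf{red}$, including semantic ones, then have size $2^{\Omega(n)}$.

*Proof. Falsity.* Fix $\alpha\in\langle X\rangle$ and scan the clauses. Accept a clause if $\alpha$ falsifies its $X$-part and its $U$-variables avoid those of all previously accepted clauses. Stop after $32n$ acceptances.

At most $2^{11}n$ universal variables are ever used, so each scanned clause is accepted with conditional probability at least $2^{-76}$. The scan therefore reaches $32n$ acceptances, except with probability at most $e^{-8n}$.

A single response falsifies all the accepted $U$-parts. The accepted $T$-parts are independent and uniform, and are jointly satisfiable with probability at most $2^n(15/16)^{32n}\le(2/e^2)^n$. Since $4<e^2$, a union bound over $\alpha$ proves falsity.

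*Cost.* Three properties hold with probability $1-o(1)$.

First, $|\Gamma(\beta)|\le2^{21}n$ for all $\beta$. Indeed the mean is $|U|$, so (1) bounds each failure probability by $2^{-8|U|}$.

Second, any $\delta n$ or fewer clauses have jointly satisfiable $T$-parts, where $\delta=2^{-43}$. This is the usual sparsity argument [10]. The probability that, for some $1\le j\le\delta n$, some $j$ clauses have all their $T$-variables in a set of size $j$ is at most
$$\sum_{j\le\delta n}\binom mj\binom nj(j/n)^{4j}\le\sum_{j\le\delta n}\bigl(e^2\,2^{82}(j/n)^2\bigr)^j.$$
The $j$th term is at most $2^{-j}$ and tends to zero for fixed $j$, so the sum is $o(1)$. Outside this event, Hall's theorem assigns each of the clauses its own $T$-variable, which can be used to satisfy it.

Third, $\sum_{x\in X}a_x^2=O(n)$, where $a_x$ is the number of clauses containing $x$. This sum equals $75m$ plus twice the sum, over unordered pairs of clauses, of the number of shared $X$-variables. By symmetry these summands are pairwise independent, and each has mean and variance $O(1/n)$. Chebyshev's inequality gives the bound.

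Now fix a formula with these properties, and a response $\beta$. Let $Z(\alpha)$ count the clauses of $\Gamma(\beta)$ whose $X$-part is falsified by $\alpha$. Then $\mathbb E[Z]\le2^{-54}n\le\delta n/2$, and flipping $x$ changes $Z$ by at most $a_x$. The response $\beta$ can win only if $Z>\delta n$. McDiarmid's inequality gives $w(\beta)\le2^{-\Omega(n)}$, uniformly in $\beta$. Every winning strategy therefore uses $2^{\Omega(n)}$ responses.

Finally, [2, Sections 5 and 6] shows that clauses and linear inequalities have capacity $1$, and that the capacity of a $\mathsf{PCR}$ line is at most its number of monomials. The size bounds follow from the theorem of [2], that is, from Theorem 3.6 with full scopes. ∎

Every false QBF with $O(n)$ variables has a refutation of size $2^{O(n)}$ in these systems, so only the constant in the exponent can be improved.

## 7. Conclusions and Open Problems

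Exponential capacity does not by itself defeat a semantic lower bound technique. When scopes have small overlap, neither parity lines nor short layered refutations of bounded depth can match responses to their scopes well enough to win. Suitable random formulas have this property with high probability.

**Open problems.** The most immediate question is whether the Frege bound holds for a single universal block reduced in arbitrary order. Our proof uses layers to keep the sequence in Lemma 4.3 short. It would also be interesting to obtain Theorem 5.4 at constant clause width, or with a large innermost block. Finally, we handle parities and bounded depth by different arguments, and the complexity of our formulas in $\mathsf{AC}^0[2]\text{-}\mathsf{Frege}{+}\forall\mathsf{red}$ is left open.
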